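# Query complexity of sparse fractional linear systems that are stable but not diagonally dominant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walks compute one entry of the solution of a time-fractional linear system at a cost independent of the size of the system. For diagonally dominant matrices this cost is polynomial in the final time $T$. For other matrices the variance can grow exponentially, even when the system is stable. We study how much of this loss can be avoided. The systems considered have arbitrary size, bounded row sums, boundedly many nonzero entries per row and column, and fractional exponents in a fixed interval $[\underline\alpha,\alpha]\subset(0,1)$. Cost is the number of row and column queries needed for a fixed accuracy. If the system is sectorial in the maximum norm with angle $\beta\pi/2$, where $\alpha\le\beta<1$, then $\exp(O(T^{\alpha/(1+\beta)}))$ queries suffice. We construct systems showing that no algorithm achieves a smaller exponent of $T$ for all sectorial constants and accuracies. If only the Kreiss constant $K$ is prescribed, the cost jumps at $K=1/\alpha$: it is $\exp(O(T^{\alpha/(1+\alpha)}))$ below this value and $\exp(\Theta(\sqrt T))$ above it. This last lower bound uses complex entries, and holds for real entries when $\alpha\le1/2$ or $K>\sqrt2/\alpha$.

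**Keywords:** linear F-ODE systems, Monte Carlo methods, sign problem, query complexity, Kreiss constant

## 1 Introduction

A large model is often observed at only a few nodes, and one would like to compute the solution there without reading the whole model. Centeno, Acebrón and Monteiro [1] do this for linear time-fractional systems (F-ODE systems) in which each node has its own exponent $\alpha_i\le\alpha$. Their estimator follows a random walk with Mittag-Leffler sojourn times, which makes $O(T^\alpha)$ jumps on average for a normalized matrix. When the matrix is diagonally dominant with negative diagonal, the weight of the walk never exceeds one, and so $O(T^\alpha)$ is also the cost of a fixed accuracy.

The estimator is defined for other matrices too, but the variance estimate given for them in [1] is exponential in $T$. Many stable systems are not diagonally dominant, including those from high-order stencils and oscillatory couplings. Their solutions stay bounded through cancellations that a single walk cannot see. This raises the question of how far the results of [1] extend when dominance is replaced by stability in the maximum norm.

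We answer it with upper and lower bounds for the number $Q$ of nodes that a randomized algorithm must inspect to reach a fixed accuracy. The matrices have bounded row sums and boundedly many nonzero entries per row and column, and their size is unrestricted. Table 1 lists the results, and Section 3 defines the assumptions.

| Stability assumption | $\log Q$ is at most of order | $\log Q$ is at least of order |
|---|---|---|
| Sectorial with angle $\beta\pi/2$, $\alpha\le\beta<1$ | $T^{\alpha/(1+\beta)}$ | $T^{\alpha/(1+\gamma)}$, for any $\gamma\in(\beta,1)$ |
| Kreiss constant $1<K<1/\alpha$ | $T^{\alpha/(1+\alpha)}$ | $T^{\alpha/2}$ |
| Kreiss constant $K>1/\alpha$ | $T^{1/2}$ | $T^{1/2}$ |

**Table 1.** In the first lower bound, the sectorial constant and the accuracy depend on $\gamma$. The last one uses complex entries unless $\alpha\le1/2$ or $K>\sqrt2/\alpha$. The middle row is not matched.

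Thus the exponential cost can always be lowered to a stretched exponential, while polynomial cost is impossible for every $K>1$. The first row identifies the best exponent for each angle. Its lower bound uses backward jumps of negative weight, which push a signal through a hidden path faster than a drift could. The other two rows show a discontinuity at $K=1/\alpha$. Below this value a fractional system cannot sustain an oscillation. Above it, an oscillation can carry information over a distance of order $T$, far beyond the $T^\alpha$ jumps of a typical walk.

Section 2 recalls earlier methods and lower bounds. Section 3 defines the classes of systems and explains the value $1/\alpha$. Section 4 gives the estimator and the upper bounds, and Section 5 constructs the hard systems. Section 6 lists what remains open. Three estimates on scalar functions are proved in Appendix A.

## 2 Background

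### 2.1 Stochastic methods for signed matrices

Random walks for linear systems go back to von Neumann and Ulam [2]. Fractional systems with one exponent were treated in [3], and inhomogeneous exponents and sensitivities in [1]. When the walk of [1] leaves node $i$, its weight is multiplied by a factor of modulus $\sum_{j\ne i}|a_{ij}|/|a_{ii}|$. Its second moment therefore ignores the off-diagonal signs. For example, take equal exponents $\alpha$ and

$$\mathbf A=\frac13\begin{pmatrix}-1&-2\\2&-1\end{pmatrix},\qquad \mathbf u_0=\begin{pmatrix}1\\1\end{pmatrix}.$$

The solution tends to zero. However, the number of jumps $\nu_T$ is fractional Poisson with rate $1/3$ [4], so the second moment is $\mathbb E\,4^{\nu_T}=E_\alpha(T^\alpha)\sim e^T/\alpha$.

For stationary problems, one remedy is to precondition the walk with a sparse approximate inverse [5]. We use this idea on a Laplace inversion contour. The existence of a suitable preconditioner follows from a commutator estimate in the style of Combes and Thomas [6].

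### 2.2 Lower bounds for local algorithms

Andoni, Krauthgamer and Pogrow [7] separated diagonally dominant linear systems from positive definite ones by means of signed expanders. Montanaro and Shao [8] showed that, for sparse Hermitian matrices, the query complexity of an entry of $f(\mathbf A)$ is exponential in the approximate degree of $f$. Related hardness results and algorithms appear in [9].

The hard matrices of [8] are controlled in the spectral norm and come with no stability bound in the maximum norm. Moreover, $E_\alpha(T^\alpha x)$ has approximate degree $O(T^{\alpha/2})$ on $[-1,0]$, so negative semidefinite matrices yield no exponent above $\alpha/2$ by that route.

Our construction takes from [7] the use of cancellation on a locally tree-like signed graph. It uses random graph lifts [10], and an exploration argument of the kind introduced for glued trees in [11].

## 3 Mathematical preliminaries

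We study the Caputo system

$${}^C_0D_t^{\alpha_i}u_i=(\mathbf A\mathbf u)_i,\qquad \mathbf u(0)=\mathbf u_0,\qquad 0<\underline\alpha\le\alpha_i\le\alpha<1,\tag{1}$$

with solution $\mathbf u(t)=\mathbf E(t)\mathbf u_0$. Entries may be complex. Column vectors carry the maximum norm, row vectors the $\ell^1$ norm, and matrices the largest absolute row sum. We assume that $\|\mathbf u_0\|\le1$, that $\|\mathbf A\|\le1$, and that each row and column of $\mathbf A$ has at most $d$ nonzero entries. The bound on $\mathbf A$ only fixes the unit of time: in general, replace $T$ by $T\max_i(\sum_j|a_{ij}|)^{1/\alpha_i}$.

A *query* to node $i$ returns row $i$, column $i$, $\alpha_i$ and $u_i(0)$. For a class of systems, let $Q$ be the least number of queries with which a randomized algorithm finds $u_o(T)$, at a given node $o$, to accuracy $\varepsilon$ with probability at least $2/3$. The algorithm must succeed on all members of the class, of every size. Arithmetic is exact and is not counted. Constants $c,C>0$ may depend on the class and on $\varepsilon$, but not on $T$ or on the size.

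Put

$$\mathbf S(s)=\operatorname{diag}(s^{\alpha_i}),\qquad \mathbf G=(\mathbf S-\mathbf A)^{-1},\qquad \mathbf H=\mathbf G\mathbf S.$$

The Laplace transform of $\mathbf E$ is $\mathbf H(s)/s$. We use two classes, and in both the inverse is required to exist for $\operatorname{Re}s>0$.

* The *Kreiss class* $\mathcal K(K)$ consists of the systems with $\|\mathbf H(s)\|\le K|s|/\operatorname{Re}s$ for $\operatorname{Re}s>0$. It contains every system with $\sup_t\|\mathbf E(t)\|\le K$. The diagonally dominant systems of [1] belong to $\mathcal K(1)$.
* The *sectorial class* $\mathcal S(\beta,M)$, for $\alpha\le\beta<1$, consists of the systems that satisfy $\|\mathbf H(s)\|\le M$ for $\operatorname{Re}s>0$ after all exponents are multiplied by $\beta/\alpha$. When $\alpha_i\equiv\alpha$, this says that $\|z(z-\mathbf A)^{-1}\|\le M$ for $|\arg z|<\beta\pi/2$.

For a single exponent, sectoriality is a standard hypothesis [12], and a fractional Kreiss constant is studied in [13].

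We need three standard facts. First, suppose $\mathbf H$ is analytic and bounded on $|\arg s|\le\vartheta$, where $\pi/2<\vartheta<\pi$. Laplace inversion along the boundary of $\{|s|\ge1,\ |\arg s|\le\vartheta\}$ gives

$$\mathbf E(t)=\frac1{2\pi\mathrm i}\int e^s\,\mathbf H(s/t)\,\frac{ds}s.\tag{2}$$

Second, for $0<\rho<1$ the inverse $\rho$-stable subordinator at time $T$ has the law of $T^\rho\ell$, where $0<\ell<\infty$ almost surely. The Laplace transform in $T$ of its density at $t$ is $s^{\rho-1}e^{-ts^\rho}$ [14]. Suppose the system with exponents $\alpha_i/\rho\le1$ has a bounded solution operator $\mathbf E_\rho$. Comparing transforms gives the subordination formula (see [12] for one exponent)

$$\mathbf E(T)=\mathbb E\,\mathbf E_\rho(T^\rho\ell).\tag{3}$$

Third, for $\alpha\pi/2<\mu<\alpha\pi$, the Mittag-Leffler function satisfies [15, Section 1.2]

$$E_\alpha(z)=\alpha^{-1}e^{z^{1/\alpha}}\,\mathbf 1_{\{|\arg z|\le\mu\}}+O\big((1+|z|)^{-1}\big).\tag{4}$$

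We write $\|\sum_kg_kw^k\|_W=\sum_k|g_k|$ for the Wiener norm, which is submultiplicative.

The next theorem relates the two classes. Part (b) is a fractional counterpart of the analyticity criteria of Kato [16] and Beurling [17].

**Theorem 1.** *(a) Every system in $\mathcal S(\alpha,M)$ satisfies $\sup_t\|\mathbf E(t)\|\le C$.*

*(b) If $K<1/\alpha$, then $\mathcal K(K)\subset\mathcal S(\alpha,M)$ for some $M$ depending only on $K$ and $\alpha$.*

*Proof.* For two points $s,s'$ let $\boldsymbol\Delta=\mathbf I-\mathbf S(s')^{-1}\mathbf S(s)$. Then $\mathbf S(s)-\mathbf A=(\mathbf S(s')-\mathbf A)(\mathbf I-\mathbf H(s')\boldsymbol\Delta)$. Whenever $\|\mathbf H(s')\boldsymbol\Delta\|<1$, it follows that

$$\mathbf H(s)=(\mathbf I-\mathbf H(s')\boldsymbol\Delta)^{-1}\,\mathbf H(s')\,(\mathbf I-\boldsymbol\Delta).\tag{5}$$

For (a), take $s=s'e^{\mathrm i\phi}$ with $|\phi|\le1/(2M)$, so that $\|\boldsymbol\Delta\|\le1/(2M)$. By (5), $\|\mathbf H\|\le2M$ for $|\arg s|<\pi/2+1/(2M)$. Now apply (2).

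For (b), fix $0<\delta<1-K\alpha$. Given $s$ with $\operatorname{Re}s>0$, put $s'=s+\delta|s|$ and $x=\delta|s|/s'$. Then $s/s'=1-x$ and $\delta/(1+\delta)\le|x|\le\delta$. Since $\operatorname{Re}s'\ge\delta|s|$, we have $\|\mathbf H(s')\|\le K/|x|$. The binomial series gives $\|\boldsymbol\Delta\|\le\alpha|x|/(1-\delta)$. Therefore

$$\|\mathbf H(s')\boldsymbol\Delta\|\le\frac{K\alpha}{1-\delta}<1.$$

As $\|\mathbf I-\boldsymbol\Delta\|\le1$, formula (5) bounds $\mathbf H(s)$ uniformly. ∎

## 4 Description of the stochastic method

### 4.1 Stochastic representation of the solution

Join $i$ and $j$ by an edge when $a_{ij}\ne0$ or $a_{ji}\ne0$, and measure distances in this graph. Let $\mathbf e_i$ be the $i$th unit row vector.

**Lemma 1.** *Let $\|\mathbf G(s)\|\le\Gamma$ and $r=\lceil4\Gamma\rceil$. For each $i$ there is a row vector $\mathbf g_i$, supported within distance $r$ of $i$, such that*

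$$\|\mathbf g_i\|\le\Gamma,\qquad\|\mathbf e_i-\mathbf g_i(\mathbf S-\mathbf A)\|\le1/4.\tag{6}$$

*Proof.* Let $\boldsymbol\chi$ be the diagonal matrix with entries $(1-\operatorname{dist}(i,j)/r)_+$, and put $\mathbf g_i=\mathbf e_i\mathbf G\boldsymbol\chi$. Then

$$\mathbf g_i(\mathbf S-\mathbf A)=\mathbf e_i+\mathbf e_i\mathbf G(\mathbf A\boldsymbol\chi-\boldsymbol\chi\mathbf A),$$

and the commutator has norm at most $1/r$. ∎

The vector in this proof depends on the whole matrix, but conditions (6) involve only the rows in the ball of radius $r$. After at most $(2d)^{r+1}$ queries we can therefore find a solution of these convex constraints. From now on $\mathbf g_i$ denotes the solution of least Euclidean norm.

**Theorem 2.** *Let $0<\sigma\le1$, $\Gamma\ge1$ and $T\ge1$. Suppose that $\mathbf G$ exists for $\operatorname{Re}s>0$ and that $\|\mathbf G\|\le\Gamma$ on the line $\operatorname{Re}s=\sigma$. Then $u_o(T)$ has an unbiased estimator $J$ that uses at most $e^{C\Gamma}$ queries on average and satisfies $|J|\le C\Gamma\sigma^{-1}e^{\sigma T}$.*

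*Proof.* Let $\mathbf G_0$ have rows $\mathbf g_i$, and put $\mathbf W=\mathbf I-\mathbf G_0(\mathbf S-\mathbf A)$. Then $\|\mathbf W\|\le1/4$ and $\mathbf G=\sum_{k\ge0}\mathbf W^k\mathbf G_0$. To estimate $(\mathbf G\mathbf f)_o$, start at $i=o$ with weight one and repeat the following steps.

1. Query the ball around $i$, and compute $\mathbf g_i$ and the row $\mathbf W_i$.
2. With probability $1/2$, stop and return the weight times $2\mathbf g_i\mathbf f$.
3. Otherwise, return zero if $\mathbf W_i=0$. If $\mathbf W_i\ne0$, move to $j$ with probability $|W_{ij}|/\|\mathbf W_i\|$ and multiply the weight by $2\|\mathbf W_i\|W_{ij}/|W_{ij}|$.

The walks with $k$ moves contribute $(\mathbf W^k\mathbf G_0\mathbf f)_o$ to the mean. The output has modulus at most $2\Gamma\|\mathbf f\|$, and at most two balls are queried on average.

Let $R=2^{1/\underline\alpha}$. For $|s|\ge R$, a Neumann series gives $\|\mathbf G\|\le1$ and $\|\mathbf H\|\le2$. Hence

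$$\mathbf u(T)=\frac1{2\pi\mathrm i}\int e^{sT}\,\mathbf G(s)\,\frac{\mathbf S(s)\mathbf u_0}s\,ds,\tag{7}$$

where the contour consists of the segment $[\sigma-\mathrm iR,\sigma+\mathrm iR]$ and the two horizontal rays running left from its ends. On this contour $\|\mathbf G\|\le\Gamma$, $\|\mathbf S\mathbf u_0/s\|\le1/\sigma$ and $\int|e^{sT}||ds|\le(2R+2)e^{\sigma T}$. Draw $s$ with density proportional to $|e^{sT}|$, run the walk with $\mathbf f=\mathbf S\mathbf u_0/s$, and multiply by the importance weight. ∎

### 4.2 Stochastic representation for the derivatives

Consider a direction $(\dot{\mathbf A},\dot{\boldsymbol\alpha},\dot{\mathbf u}_0,\dot T)$ whose components have norm at most one. Assume that a query also returns the corresponding row of $\dot{\mathbf A}$ and entries of $\dot{\boldsymbol\alpha}$ and $\dot{\mathbf u}_0$. The contour in (7) remains valid under small perturbations. With $\dot{\mathbf S}=\operatorname{diag}(\dot\alpha_i)\,\mathbf S\log s$, differentiation gives

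$$\dot{\mathbf u}(T)=\frac1{2\pi\mathrm i}\int\frac{e^{sT}}s\,\mathbf G\Big[(\dot{\mathbf A}-\dot{\mathbf S})\mathbf G\mathbf S\mathbf u_0+\dot{\mathbf S}\mathbf u_0+\mathbf S\dot{\mathbf u}_0+s\dot T\,\mathbf S\mathbf u_0\Big]ds.$$

The first term needs two walks. When the first walk stops at $i$, we sample a node in proportion to the moduli of the entries of $\mathbf g_i(\dot{\mathbf A}-\dot{\mathbf S})$, reweight, and start the second walk there. Since $\|\dot{\mathbf S}\|\le C(1+|s|)$, we draw $s$ with density proportional to $(1+|s|)|e^{sT}|$. Theorem 2 then holds for $\dot u_o(T)$, with $\Gamma^2$ in place of $\Gamma$ in the bound on $|J|$.

### 4.3 Variance bounds and complexity

Moving the contour to the right shrinks the balls and increases the variance. The upper bounds come from balancing these two effects.

**Theorem 3.** *Fix $d$ and $\varepsilon$. For large $T$:*

*(a) on $\mathcal S(\beta,M)$, $\log Q\le CT^{\alpha/(1+\beta)}$;*

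*(b) on $\mathcal K(K)$ with $K<1/\alpha$, $\log Q\le CT^{\alpha/(1+\alpha)}$;*

*(c) on $\mathcal K(K)$ with any $K$, $\log Q\le CT^{1/2}$.*

*Proof.* Average $O(\varepsilon^{-2}\sup|J|^2)$ copies of $J$. Chebyshev's inequality controls the error and Markov's inequality controls the number of queries. Thus

$$\log Q\le C\big(\Gamma+\sigma T+\log(1/\sigma)\big).$$

In (c) we may take $\Gamma=KR/\sigma$, and we choose $\sigma=T^{-1/2}$. In (a) with $\beta=\alpha$ we may take $\Gamma=M\sigma^{-\alpha}$, and we choose $\sigma=T^{-1/(1+\alpha)}$. Together with Theorem 1(b), this proves (b).

For $\beta>\alpha$, put $\rho=\alpha/\beta$. The operator $\mathbf E_\rho$ is bounded by Theorem 1(a), applied with $\beta$ in place of $\alpha$. Restricting $\ell$ in (3) to a suitable fixed compact subinterval of $(0,\infty)$ therefore causes an error of at most $\varepsilon/2$. Sample $\ell$, and return zero if it falls outside this interval. Otherwise apply Theorem 2 to $\mathbf E_\rho(T^\rho\ell)\mathbf u_0$, with $\sigma=T^{-\rho/(1+\beta)}$ and $\Gamma=M\sigma^{-\beta}$. Both $\Gamma$ and $\sigma T^\rho\ell$ are $O(T^{\alpha/(1+\beta)})$. ∎

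**Remark 1.** By Section 4.2, bounds (b) and (c), and bound (a) with $\beta=\alpha$, also hold for directional derivatives.

## 5 Lower bounds

All systems in this section have $\alpha_i\equiv\alpha$. Multiplying such a matrix by a number in $(0,1]$ preserves both classes and slows down time. A system that is hard at one time therefore gives a hard system at every later time. It suffices to treat a sequence of times tending to infinity with bounded consecutive ratios.

### 5.1 A family of random systems

Let $m$ be a large multiple of $8$, let $N=2^{m/8}$ and $L\le m/8$, and put $\tau=\eta/m$ for a small constant $\eta>0$.

*The clock graph.* Take the binary tree of strings of length at most $L$, and choose a leaf $h^*$ uniformly at random. Let $x_0,\dots,x_L=h^*$ be the path to it from the root. Add new vertices that extend this path to a directed cycle $(x_k)_{k\in\mathbb Z_N}$. All these vertices are called *clock vertices*. Each has one parent and at most two children.

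*The base graph.* Replace each edge from a parent $x$ to a child $x'$ by a *forward lane* with new vertices $v_1,\dots,v_m$, and set $v_{m+1}=x'$. The edge $x\to v_1$ has weight $\kappa\tau$. There are two parallel edges $v_j\to v_{j+1}$. Their weights are $(\frac12,\frac12)$ if $x'$ is on the cycle (a *true* lane), and $(\frac12,-\frac12)$ otherwise (a *false* lane). We use two versions of the graph.

* In the *one-way* version, $\kappa=1$ and clock vertices have diagonal entry $-\tau$.
* The *two-way* version has parameters $\gamma\in(0,1)$ and $\kappa\ge3$, and clock vertices have diagonal entry $(1-\kappa)\tau$. Each clock vertex $x$ receives extra vertices $(x,j)$ and $[x,j]$ for $1\le j\le m$, and we set $[x,0]=x$. The extra edges, with their weights, are

$$x\xrightarrow{-\tau}(x,1),\qquad(x,j)\xrightarrow{1-\gamma/j}(x,j+1)\quad(j<m),$$

$$(x,j)\xrightarrow{\gamma/j}[x,j],\qquad[x,j]\xrightarrow{\,1\,}[\operatorname{parent}(x),j-1].$$

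All other vertices have diagonal entry $-1$. A clock vertex *owns* itself, its extra vertices and the forward lane entering it. The two ends of any edge have equal or adjacent owners.

*The lift.* Replace each base vertex by a fibre of $N$ nodes. Replace each edge by an independent uniform perfect matching between the two fibres, with the same weight. Add $N$ isolated nodes, with diagonal entry $-1$, for every node so obtained, and label all nodes in uniformly random order. Call the resulting matrix $\mathbf B$, and let $o$ be a fixed node over $x_0$. Each row and column has at most five nonzero entries, and at most three in the one-way version.

**Lemma 2.** *With probability at least $1-3N^{-3}$, the following holds for every forward lane. Each row of the product of the $m$ weight matrices from $v_1$ to $x'$ is within $1/N$ of the uniform distribution if the lane is true, and within $1/N$ of zero if it is false.*

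*Proof.* Each factor is $\frac12(\boldsymbol\Pi\pm\boldsymbol\Pi')$, with independent uniform permutation matrices. It fixes the uniform row vector in a true lane and annihilates it in a false one. It maps a vector of sum zero to another such vector, and halves its squared Euclidean norm in expectation. By Cauchy–Schwarz, the squared $\ell^1$ error of a row has mean at most $N2^{-m}=N^{-7}$. Apply Markov's inequality and sum over at most $3N^2$ rows. ∎

Let $\mathbf D$ be a diagonal matrix of independent uniform signs, except that $D_{oo}=1$. Let $b$ be a further uniform sign.

**Lemma 3.** *Let $\mathbf f$ be determined by $h^*$, up to the labelling, and vanish outside the nodes owned by $x_L,\dots,x_{N/2}$. An algorithm that makes $q\le2^{L/3}$ queries to $(\mathbf{DBD},\,b\mathbf{Df})$ guesses $b$ with probability at most $1/2+o(1)$ as $L\to\infty$.*

*Proof.* Strengthen the oracle so that it lists each incident edge separately, together with the base edge below it. Tree vertices are named by their strings. Expose the matchings, labels and signs only as they are needed. Declare a failure when one of the following happens:

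1. a query to a label not yet seen finds a node that is not isolated;
2. a newly exposed edge ends at a node already seen;
3. a node owned by $h^*$ is queried.

Before a failure, every queried node is isolated, or is owned by a tree vertex other than $h^*$, or is owned by one of $x_{-1},\dots,x_{-q}$. All initial values seen are therefore zero. Each new edge ends at a fresh node with a uniform unused label. The sign of the edge is uniform, because it contains a fresh entry of $\mathbf D$.

Until the first failure, the answers can thus be coupled with those of an ideal oracle. This oracle uses the unsigned base graph built from the tree and a half-line $x_{-1},x_{-2},\dots$. It supplies fresh nodes and independent signs, and reports unseen labels as isolated. Its transcript is independent of $(h^*,b)$.

It follows that the third kind of failure has probability at most $q2^{-L}$. The first has probability $O(q/N)$. The second has probability $O(q^2/N)$, because each of the $O(q)$ new endpoints is uniform among $N-O(q)$ nodes. Since $N\ge2^L$, all three probabilities tend to zero. ∎

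Conjugation by $\mathbf D$ changes neither the norms nor the solution at $o$, so we omit it below. We also work on the event of Lemma 2. To prove $Q>2^{L/3}$, it now suffices to derive from $(\mathbf B,b\mathbf f)$ a system in the required class for which $b\operatorname{Re}u_o(T)>\varepsilon$.

### 5.2 Sectorial systems

**Theorem 4.** *Let $\alpha\le\beta<\gamma<1$ and $d\ge5$. There are $M$ and $\varepsilon>0$ such that, on $\mathcal S(\beta,M)$ and for large $T$,*

$$\log Q\ge cT^{\alpha/(1+\gamma)}.$$

*The hard systems are real and have negative diagonal.*

Fix $\beta\pi/2<\theta<\gamma\pi/2$ and let $\Sigma=\{z\ne0:|\arg z|\le\theta\}$. Along the cycle, the two-way graph imitates the symbol

$$a(w)=\kappa(w-1)+(1-w^{-1})^\gamma=1-\kappa+\kappa w-\sum_{j\ge1}p_jw^{-j},\qquad p_j=\frac\gamma j\prod_{k<j}\Big(1-\frac\gamma k\Big).$$

These are the Grünwald weights. They satisfy $\sum_jp_j=1$ and $\sum_{j>m}p_j\le m^{-\gamma}$. Near $w=1$ the symbol behaves like a derivative of order $\gamma$, so a signal crosses $L$ levels when $\tau T^\alpha$ is only of order $L^\gamma$. The next two lemmas, proved in Appendix A, make this precise.

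**Lemma 4.** *There are $\kappa\ge3$ and $M_0$ such that $a(w)\notin\Sigma$ for $|w|=1$, and $\|z/(z-a)\|_W\le M_0$ for $z\in\Sigma$.*

**Lemma 5.** *There is a real $\varphi\in C_c^\infty(0,\infty)$ with $|\varphi|\le1$ such that*

$$\lambda:=\frac1{2\pi}\int_{\mathbb R}E_\alpha((\mathrm i\omega)^\gamma)\,\hat\varphi(\omega)\,d\omega>0,\qquad\text{where }\hat\varphi(\omega)=\int\varphi(x)e^{-\mathrm i\omega x}dx.$$

*Proof of Theorem 4.* Use the two-way version, with $\kappa$ from Lemma 4. In the first three steps, implied constants do not depend on $\eta$ or $m$.

*The effective matrix.* Let $\boldsymbol\mu_k$ be the uniform row vector on the fibre over $x_k$. On the clock nodes, define a matrix $\mathbf F$ whose rows over $x_k$ equal $\boldsymbol\mu_{k+1}$ and whose other rows are zero. For $j\le m$, the paths through the edge $(x,j)\to[x,j]$ match the fibre over $x$ with the fibre over its $j$th ancestor. Let $\mathbf U_j$ be the stochastic matrix of these matchings. For $j>m$, define $\mathbf U_j$ with arbitrary matchings of the same fibres. Put

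$$\mathbf V_0=(1-\kappa)\mathbf I-\sum_{j\ge1}p_j\mathbf U_j,\qquad\mathbf V=\mathbf V_0+\kappa\mathbf F.$$

We have $\boldsymbol\mu_k\mathbf F=\boldsymbol\mu_{k+1}$ and $\boldsymbol\mu_k\mathbf U_j=\boldsymbol\mu_{k-j}$. So $\mathbf V$ acts on the span of the $\boldsymbol\mu_k$ as the circulant with symbol $a$.

Let $z\in\Sigma$. Lemma 4, applied row by row, gives a matrix $\mathbf F_z$ with $\mathbf F_z(z-\mathbf V)=\mathbf F$ and $\|\mathbf F_z\|\le M_0/|z|$. Also,

$$\|(z-\mathbf V_0)^{-1}\|\le\frac1{|z+\kappa-1|-1}\le\min(1,2/|z|).$$

Multiplying on the right by $z-\mathbf V$ shows that $(z-\mathbf V_0)^{-1}(\mathbf I+\kappa\mathbf F_z)$ is its inverse. Hence

$$\|z(z-\mathbf V)^{-1}\|\le2+\kappa M_0\qquad(z\in\Sigma).\tag{8}$$

*Sectoriality.* Split $\mathbf B$ into blocks, with index $1$ for clock nodes and $2$ for the rest. Then $\mathbf B_{22}=\mathbf X-\mathbf I$, where $\mathbf X^{2m}=0$. The absolute row sums of $(\mathbf B_{21}\ \ \mathbf X)$ are at most one, and $\|\mathbf B_{12}\|\le(2\kappa+1)\tau$. For $\operatorname{Re}\zeta\ge0$, the matrix

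$$\mathbf Y(\zeta)=(\zeta-\mathbf B_{22})^{-1}=\sum_{k<2m}(1+\zeta)^{-k-1}\mathbf X^k$$

therefore satisfies

$$\|\mathbf Y\|\le\min(2m,1/\operatorname{Re}\zeta),\qquad\|\mathbf Y\mathbf B_{21}\|\le1,\qquad\|(\mathbf Y(\zeta)-\mathbf Y(0))\mathbf B_{21}\|\le2m|\zeta|.\tag{9}$$

The second bound holds because $\sum_k|\mathbf X|^k|\mathbf B_{21}|$ is a matrix of exit probabilities of a substochastic chain. The third follows from $\mathbf Y(\zeta)-\mathbf Y(0)=-\zeta\mathbf Y(0)\mathbf Y(\zeta)$.

Summing over paths and using Lemma 2 gives

$$\|\mathbf B_{11}+\mathbf B_{12}\mathbf Y(0)\mathbf B_{21}-\tau\mathbf V\|\le\tau(2\kappa/N+m^{-\gamma}).$$

Put $\delta=m^{-1-\gamma}$, so that $\tau m^{-\gamma}=\eta\delta$. Let $\zeta\in\Sigma$ with $|\zeta|\ge\delta$. The Schur complement $\zeta-\mathbf B_{11}-\mathbf B_{12}\mathbf Y(\zeta)\mathbf B_{21}$ then differs from $\zeta-\tau\mathbf V$ by $O(\eta|\zeta|)$. By (8), for small $\eta$ it has an inverse

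$$\mathbf R(\zeta)=(\zeta-\tau\mathbf V)^{-1}+O(\eta/|\zeta|).\tag{10}$$

The four blocks of $(\zeta-\mathbf B)^{-1}$ are

$$\mathbf R,\qquad\mathbf R\mathbf B_{12}\mathbf Y,\qquad\mathbf Y\mathbf B_{21}\mathbf R,\qquad\mathbf Y+\mathbf Y\mathbf B_{21}\mathbf R\mathbf B_{12}\mathbf Y.$$

By (8)–(10), each is $O(1/|\zeta|)$.

Set $\mathbf A=(\mathbf B-\delta\mathbf I)/3$, so that $\|\mathbf A\|\le1$ for large $m$. If $z\in\Sigma$, then $\zeta=3z+\delta$ lies in $\Sigma$ and $|\zeta|\ge\max(3|z|,\delta)$. Hence the system belongs to $\mathcal S(\beta,M)$, with $M$ independent of $m$.

*The value at $o$.* Put

$$t=\eta m^{1+\gamma},\qquad T^\alpha=3t,\qquad r=(t\tau)^{1/\gamma}=\eta^{2/\gamma}m,\qquad L=\lfloor r\min\operatorname{supp}\varphi\rfloor.$$

For small $\eta$ we have $L\le m/8$. Let $\mathbf f$ equal $\varphi(k/r)$ on the fibre over $x_k$ for $0\le k\le N/2$, and zero elsewhere. Take $\mathbf u_0=b\mathbf f$.

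Apply (2), with $\pi/2<\vartheta<\min(\pi,\theta/\alpha)$, to both $E_\alpha(t(\mathbf B-\delta\mathbf I))$ and $E_\alpha(t\tau\mathbf V)$. The resolvents are evaluated at $z=s^\alpha/t\in\Sigma$, where $|z|\ge1/t=\delta/\eta$. At these points, (8), (10) and the resolvent identity give

$$z\mathbf R(z+\delta)=z(z-\tau\mathbf V)^{-1}+O(\eta).$$

The matrix $\mathbf V$ preserves column vectors that are constant on fibres, so we may replace $\mathbf e_o$ by $\boldsymbol\mu_0$. This yields

$$b\,u_o(T)=\boldsymbol\mu_0E_\alpha(r^\gamma\mathbf V)\mathbf f+O(\eta).$$

Diagonalizing the circulant, we obtain

$$\boldsymbol\mu_0E_\alpha(r^\gamma\mathbf V)\mathbf f=\frac1N\sum_\xi E_\alpha\big(r^\gamma a(e^{\mathrm i\xi})\big)\sum_k\varphi(k/r)e^{-\mathrm ik\xi},\tag{11}$$

where $\xi$ runs over the multiples of $2\pi/N$ in $(-\pi,\pi]$.

Write $\xi=\omega/r$ and let $m\to\infty$. Then $r^\gamma a(e^{\mathrm i\omega/r})\to(\mathrm i\omega)^\gamma$, and the inner sum divided by $r$ tends to $\hat\varphi(\omega)$. Both limits are locally uniform. The Mittag-Leffler factor is bounded, by Lemma 4 and (4). The inner sum divided by $r$ is $O((1+\omega^2)^{-1})$, by two summations by parts. The mesh $2\pi r/N$ tends to zero, so (11) converges to $\lambda$.

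*Choice of constants.* Fix $\eta$ small and then take $m$ large. We get $b\,u_o(T)\ge\lambda/2$. Lemma 3 with $\varepsilon=\lambda/4$ gives $Q>2^{L/3}$, and $L\asymp m\asymp T^{\alpha/(1+\gamma)}$. ∎

### 5.3 Systems with a prescribed Kreiss constant

**Theorem 5.** *Let $d\ge6$ and $\varepsilon\le1/4$. On $\mathcal K(K)$ and for large $T$:*

*(a) If $K>1$, then $\log Q\ge cT^{\alpha/2}$. The hard systems are real and satisfy $\sup_t\|\mathbf E(t)\|\le K$.*

*(b) If $K>1/\alpha$, then $\log Q\ge cT^{1/2}$. The hard systems satisfy $\sup_t\|\mathbf E(t)\|\le C$. They can be taken real if $\alpha\le1/2$ or $K>\sqrt2/\alpha$.*

For (b) we place the spectrum in a small disc tangent to the boundary of the stability region. Put

$$z_0=e^{\mathrm i\alpha\pi/2},\qquad Z(w)=z_0\big(1+\mathrm i\eta(1-w)\big).$$

The next estimate, proved in Appendix A, is of the type used for maximum-norm stability of difference schemes [18].

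**Lemma 6.** *For small $\eta$ and all $t>0$, with $C$ depending only on $\alpha$,*

$$\big\|E_\alpha(t^\alpha Z(w))-\alpha^{-1}e^{\mathrm it}e^{-t\eta(1-w)/\alpha}\big\|_W\le C\eta+\frac C{1+t^\alpha}.$$

*Proof of Theorem 5.* Use the one-way version with $L=m/8$, and put $\mathbf P=\mathbf I+\mathbf B$. On the nodes owned by cycle vertices, $\mathbf P$ restricts to a stochastic matrix. No edge enters this set from outside.

*Powers of $\mathbf P$.* Let $\Lambda$ be the maximum of $\sum_k\|\mathbf e_v\mathbf P^k\|$ over clock nodes $v$ off the cycle. It is finite, because $\mathbf P$ is triangular off the cycle, with diagonal entries in $[0,1)$.

A unit mass entering a false lane has norm at most one for $m$ steps, and it leaves with norm at most $1/N$. The sum of its norms over all times is thus at most $m+\Lambda/N$. It follows that $\Lambda\le1/\tau+2(m+\Lambda/N)$, and so $\Lambda\le N$ for large $m$.

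Starting from any clock node, the mass that has not yet entered a false lane is at most one, and at most $2\tau$ of it enters false lanes at each step. Starting from a lane node, the norm is at most one until all the mass reaches clock nodes together. Therefore

$$\|\mathbf P^k\|\le1+2\tau(m+1)\le1+4\eta\qquad(k\ge0).\tag{12}$$

Let $\mathbf f$ be the indicator of the nodes owned by $x_L,\dots,x_{N/2}$. Then $(\mathbf P^k\mathbf f)_o$ is the probability that the Markov chain on the cycle lies in this set at step $k$. The chain needs $L(m+1/\tau)$ steps on average to reach $x_L$. With $k_0=100L(m+1/\tau)\asymp m^2$, Markov's inequality gives

$$(\mathbf P^k\mathbf f)_o\ge0.99\qquad(k_0\le k\le N/2).\tag{13}$$

*Part (a).* Take $\mathbf A=\mathbf B/2$ and $\mathbf u_0=b\mathbf f$. By (3) with $\rho=\alpha$, we have $\mathbf E(T)=\mathbb E\,\mathbf P^\nu$, where, given $\ell$, the variable $\nu$ is Poisson with mean $T^\alpha\ell/2$. By (12), $\|\mathbf E(T)\|\le K$ for all $T$ if $\eta$ is small. If $T^\alpha$ is a sufficiently large fixed multiple of $k_0$, then $k_0\le\nu\le N/2$ with probability at least $0.9$. Hence $b\,u_o(T)>1/2$ by (13), and Lemma 3 applies with $L\asymp T^{\alpha/2}$.

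*Part (b).* Take $\mathbf A=Z(\mathbf P)/2$. The factor $1/2$ does not affect the Kreiss constant, so we estimate that of $Z(\mathbf P)$. Write $\arg s=\pi/2-y$ with $0<y<\pi$, and put $z=s^\alpha$ and $z_1=z_0(1+\mathrm i\eta)$. Taking the imaginary part of $(z-z_1)/z_0$ gives $|z-z_1|\ge|z|\sin\alpha y+\eta$. Consequently

$$z(z-Z(\mathbf P))^{-1}=\sum_{k\ge0}h_k\mathbf P^k,\qquad h_k=\frac{z(-\mathrm i\eta z_0)^k}{(z-z_1)^{k+1}},\qquad\sum_k|h_k|\le\frac1{\sin\alpha y}.\tag{14}$$

Now $\operatorname{Re}s/|s|=\sin y$, and $\sin y/\sin\alpha y\le1/\alpha$. By (12), the Kreiss constant is at most $(1+4\eta)/\alpha$, which is less than $K$ for small $\eta$. Lemma 6 and (12) also bound $\mathbf E$ uniformly in time.

Choose $t$ with $t\eta/\alpha=2k_0$, and put $T^\alpha=2t^\alpha$ and $\mathbf u_0=be^{-\mathrm it}\mathbf f$. Let $\nu$ be Poisson with mean $2k_0$. Lemma 6 gives

$$b\,u_o(T)=\alpha^{-1}\,\mathbb E(\mathbf P^\nu\mathbf f)_o+O(\eta)+o(1).$$

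By (13), the real part exceeds $1/2$ for small $\eta$ and large $m$. Lemma 3 applies with $L\asymp\sqrt T$.

*Real entries.* Pass to the system for $(\operatorname{Re}\mathbf u,\operatorname{Im}\mathbf u)$. This doubles the number of nonzero entries per row and column, and multiplies $\|\mathbf A\|$ and $\|\mathbf E\|$ by at most $\sqrt2$. In particular $\|\mathbf A\|\le1$ still holds.

Let $h_k'$ be the coefficients in (14) for the conjugate matrix, so that $\sum_k|h_k'|\le1/\sin\alpha(\pi-y)$. Up to factors of modulus one, each block row of the new $\mathbf H$ consists of the two matrices $\frac12\sum_k(h_k\pm h_k')\mathbf P^k$. By the parallelogram law, its norm is at most

$$(1+4\eta)\sum_k\big(|h_k|^2+|h_k'|^2\big)^{1/2}.$$

By symmetry assume $y\le\pi/2$. If $y<\sqrt\eta$, then $\sin y\sum_k|h_k'|=O(\sqrt\eta)$, and so $\|\mathbf H\|\sin y\le1/\alpha+O(\sqrt\eta)$. If $y\ge\sqrt\eta$, then $z$ is at distance at least $c\sqrt\eta$ from $z_1$ and $\bar z_1$. Both geometric series then have ratio $O(\sqrt\eta)$, and

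$$\|\mathbf H\|\sin y\le\sin y\,\big(\csc^2\alpha y+\csc^2\alpha(\pi-y)\big)^{1/2}+O(\sqrt\eta).$$

The main term is always at most $\sqrt2/\alpha$. For $\alpha=1/2$ it is identically $2=1/\alpha$. Since $\alpha\csc\alpha x$ increases with $\alpha$ for $0<x<\pi$, the main term is at most $1/\alpha$ whenever $\alpha\le1/2$. ∎

**Remark 2.** In (b), the initial data vanish within distance $(L-1)m\asymp T$ of $o$, and yet $|u_o(T)|>1/2$. So for $K>1/\alpha$, walks with $O(T^\alpha)$ jumps can miss the data entirely, however many of them are run.

## 6 Conclusion

For sparse fractional systems, stability in the maximum norm removes the exponential cost of random walk estimators, but it does not restore the polynomial cost of the diagonally dominant case. For sectorial systems with angle $\beta\pi/2$, the best exponent of $T$ valid for all sectorial constants and accuracies is $\alpha/(1+\beta)$. For complex systems with a prescribed Kreiss constant, the exponent jumps at $K=1/\alpha$ from at most $\alpha/(1+\alpha)$ to exactly $1/2$. The same holds for real systems when $\alpha\le1/2$.

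We have not determined the exponent for a fixed $K$ with $1<K\le1/\alpha$. For real matrices with $\alpha>1/2$, we have located the threshold only within $[1/\alpha,\sqrt2/\alpha]$. Our upper bounds also require column access and enough memory for a whole ball, whereas the walk of [1] reads only rows and needs very little memory. It would be useful to know which exponents can be reached under those two restrictions.

## Appendix A Proofs

### A.1 The resolvent of the symbol (Lemma 4)

For $0<\xi\le\pi$, put $\varrho=2\sin(\xi/2)$. Then

$$a(e^{\mathrm i\xi})=\kappa\varrho\,e^{\mathrm i(\pi+\xi)/2}+\varrho^\gamma e^{\mathrm i\gamma(\pi-\xi)/2}.$$

Fix $\theta<\theta'<\gamma\pi/2$, and define $\xi_0$ by $\gamma(\pi-\xi_0)/2=\theta'$. For $\xi\le\xi_0$, both terms lie in the cone $\theta'\le\arg\le\pi$, whose opening is less than $\pi$. Their sum lies in the same cone and has modulus at least $c\xi^\gamma$. For $\xi\ge\xi_0$ and large $\kappa$, the first term dominates, so $|a|\ge1$ and $|\arg a|\ge\theta'$. Negative $\xi$ follow by conjugation. For $z\in\Sigma$ and $0<|\xi|\le\pi$ we therefore have

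$$|z-a|\ge c(|z|+|\xi|^\gamma),\qquad|a|\le C|\xi|^\gamma,\qquad|\partial_\xi a|\le C|\xi|^{\gamma-1}.\tag{15}$$

We use the following form of Carlson's inequality. Suppose $g$ is $C^1$ on the circle, is supported on a set of measure $O(2^{-j})$, and satisfies $|g|\le h$ and $|g'|\le2^jh$. Cauchy–Schwarz with the weights $1+4^{-j}k^2$, followed by Parseval's identity, gives $\|g\|_W\le Ch$.

Let $\chi$ be smooth, equal to one on $[-\pi,\pi]$ and zero outside $[-3\pi/2,3\pi/2]$. On $[-\pi,\pi]$ put $\chi_j(\xi)=\chi(2^j\xi)$ and $\psi_j=\chi_j-\chi_{j+1}$. Let $j_0\ge0$ be the least integer with $2^{-j_0\gamma}\le|z|$. The function $\Phi=z/(z-a)$ decomposes as

$$\Phi=\chi_{j_0}+\sum_{0\le j<j_0}\psi_j\Phi+\sum_{j\ge j_0}\psi_j(\Phi-1).$$

By (15), the three kinds of term have Wiener norms $O(1)$, $O(|z|2^{j\gamma})$ and $O(2^{-j\gamma}/|z|)$, respectively. Both geometric sums are bounded uniformly in $z$. ∎

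### A.2 Forward propagation of the signal (Lemma 5)

The function $\Phi(\omega)=E_\alpha((\mathrm i\omega)^\gamma)$ is continuous, and it is bounded by (4) because $\gamma>\alpha$. Suppose that $\int\Phi\hat\varphi=0$ for every $\varphi\in C_c^\infty(0,\infty)$. Then the Fourier transform of $\Phi$ is supported on a half-line, and the Poisson extension of $\Phi$ to $\operatorname{Im}\omega<0$ is bounded and analytic.

The function $E_\alpha((\mathrm i\omega)^\gamma)$ is analytic in the same half-plane and has the same continuous boundary values. By the reflection principle, the two functions coincide. This is impossible, since $E_\alpha(x^\gamma)\to\infty$ as $x\to+\infty$.

Hence the integral is nonzero for some real $\varphi$. It is real because $\Phi(-\omega)=\overline{\Phi(\omega)}$. Rescale $\varphi$, changing its sign if necessary. ∎

### A.3 The oscillating mode (Lemma 6)

For small $\eta$, the map $Z$ sends the disc $|w|\le2$ into $\{|z|\ge1/2,\ |\arg z|<\mu\}$. By (4) and Cauchy's estimates,

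$$\big\|E_\alpha(t^\alpha Z)-\alpha^{-1}e^{tZ^{1/\alpha}}\big\|_W\le\frac C{1+t^\alpha}.$$

Put $v=1-w$ and $x=t\eta/\alpha$. The binomial series gives $tZ^{1/\alpha}=\mathrm it-xv+t\eta^2v^2g$, with $\|g\|_W\le C$.

If $\nu$ is Poisson with mean $x$, then $\|ve^{-xv}\|_W=\mathbb E|1-\nu/x|\le x^{-1/2}$. Splitting the exponential into $2k$ equal factors gives $\|v^{2k}e^{-xv}\|_W\le(2k/x)^k$. Hence

$$\big\|e^{tZ^{1/\alpha}}-e^{\mathrm it}e^{-xv}\big\|_W\le\sum_{k\ge1}\frac{(Ct\eta^2)^k}{k!}\Big(\frac{2k}x\Big)^k\le\sum_{k\ge1}(2eC\alpha\eta)^k=O(\eta).\qquad∎$$
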